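# Linear Recovery Maps: the Sharp Price under Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear maps are optimal in the classical problems of optimal recovery, and Donoho showed that they remain near-optimal for linear functionals under Gaussian observation errors. A published extension, reported by Foucart and Liao, asserts the same for all log-concave errors. We show that this extension is false and prove the sharp statement that replaces it. For each log-concave error vector in $\mathbb R^m$, we determine up to constants how much can be lost by using linear maps. The largest possible loss is of order $\sqrt m$, with no independence or symmetry assumed. For hyperellipsoidal models in Hilbert spaces, regularization tuned by a semidefinite program loses at most a factor of order $\sqrt{1+m/r}$, where $r$ is an effective rank. Both results rest on a sharp inequality in convex geometry: a projection of codimension $n$ of an isotropic convex body in $\mathbb R^N$ has volume at most $(CN/n)^{n/2}$.

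## 1 Rundown on Optimal Recovery with Random Errors

Let $f$ be an unknown element of a real vector space $F$. The goal is to estimate $Q(f)$, where $Q:F\to Z$ is a linear map into a normed space. Two kinds of information are available:

- *a priori*, $f$ belongs to a convex model set $\mathcal K\subseteq F$;
- *a posteriori*, one observes $y=\Lambda f+e$, where $\Lambda:F\to\mathbb R^m$ is linear.

When $e$ is only known to lie in an uncertainty set, linear maps are often globally optimal. For hyperellipsoidal model and uncertainty sets in Hilbert spaces, regularization achieves this [1], with parameters given by a semidefinite program [2]. Foucart and Liao [3] study the locally optimal maps in this setting. These output Chebyshev centers, and they do not improve on regularization globally.

Here $e$ is random. Throughout, it has mean zero, covariance matrix $\Sigma$, and a log-concave density $\rho$, taken upper semicontinuous. For $1\le p<\infty$, a Borel recovery map $\Delta:\mathbb R^m\to Z$ is assessed by

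- the error used in statistical estimation,
$${\rm ge}^{\rm se}_p(\Delta)=\Big(\sup_{f\in\mathcal K}\mathbb E\,\|Q(f)-\Delta(\Lambda f+e)\|^p\Big)^{1/p};$$
- the larger error proposed for optimal recovery in [4],
$${\rm ge}^{\rm or}_p(\Delta)=\Big(\mathbb E\sup_{f\in\mathcal K}\|Q(f)-\Delta(\Lambda f+e)\|^p\Big)^{1/p}.$$

For Gaussian errors and a linear functional $Q$, Donoho [5] proved that affine maps are optimal up to a constant. They can be taken linear if $\mathcal K$ is symmetric. According to [4, Theorem 10], recalled in [3, Section 6], this remains true for ${\rm ge}^{\rm or}_p$, symmetric $\mathcal K$, and every log-concave $e$, with a constant depending only on $p$.

## 2 Our Contribution: the Price of Linearity

That last statement cannot hold. Take $\mathcal K=[-1,1]\subseteq\mathbb R$, $Q(f)=f$, $\Lambda f=(f,\ldots,f)$, and $e$ uniform on $[-1,1]^m$. The Chebyshev center of $\{f\in\mathbb R:y-\Lambda f\in[-1,1]^m\}$ is the midrange $\Delta(y)=(\max_i y_i+\min_i y_i)/2$. Its error does not depend on $f$, and
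$${\rm ge}^{\rm or}_2(\Delta)^2=\frac{2}{(m+1)(m+2)}.\tag{1}$$
In contrast, every affine map has
$$({\rm ge}^{\rm se}_2)^2\ge\min_{\theta\in\mathbb R}\Big[(1-\theta)^2+\frac{\theta^2}{3m}\Big]=\frac1{3m+1}.$$
Thus a Chebyshev center can beat all linear maps globally, by a factor of at least $\sqrt{m/6}$.

The question is then how much linearity can cost. Let ${\rm ge}_p$ denote either notion of error. Define ${\rm price}_p(e)$ as the smallest constant such that
$$\inf_{\Delta\text{ affine}}{\rm ge}_p(\Delta)\le{\rm price}_p(e)\,\inf_{\Delta}{\rm ge}_p(\Delta)$$
for all $F$ and $\Lambda$, all convex $\mathcal K$, and all linear functionals $Q$. Set
$$|v|_\rho=\|v\|_2\int_{v^\perp}\sup_{t\in\mathbb R}\rho(x+tv)\,dx,\qquad \kappa(e)=\sup_{v\ne0}\frac{|v|_\rho}{\|\Sigma^{-1/2}v\|_2}.$$
The number $|v|_\rho$ is half the total variation of the derivative $\partial_v\rho$. From now on, $C$ denotes an absolute constant whose value may change from line to line.

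**Theorem 1.** *For every log-concave error vector $e\in\mathbb R^m$ and both notions of error,*
$$\frac{\kappa(e)}{5p}\le{\rm price}_p(e)\le Cp\,\kappa(e)\qquad\text{and}\qquad\kappa(e)\le C\sqrt m.$$
*The uniform distribution on a cube has $\kappa(e)=\sqrt{m/12}$. Hence the largest price of linearity in $\mathbb R^m$ is of order $\sqrt m$.*

Next comes the Hilbert framework of [3], with an arbitrary quantity of interest. Let $H$ be a finite-dimensional Hilbert space. Let $P$ and $Q\neq0$ be linear maps from $H$ into finite-dimensional Hilbert spaces, with $\ker(P)\cap\ker(\Lambda)=\{0\}$. For $\varepsilon>0$, take $\mathcal K=\{f\in H:\|Pf\|\le\varepsilon\}$ and consider the semidefinite programs
$$\underset{c\ge0,\ D\succeq0}{\rm minimize}\ \ c\varepsilon^2+{\rm tr}(\Sigma D)\qquad\text{s.to}\quad cP^*P+\Lambda^*D\Lambda\succeq Q^*Q,\tag{2}$$
$$\underset{X\succeq0}{\rm maximize}\ \ {\rm tr}(QXQ^*)\qquad\text{s.to}\quad{\rm tr}(PXP^*)\le\varepsilon^2,\quad\Lambda X\Lambda^*\preceq\Sigma.\tag{3}$$
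They are dual to each other and strictly feasible. So they have solutions $(c,D)$ and $X$, with a common value $\gamma$. Define the linear recovery map
$$\Delta_{c,D}(y)=Q\Big(\underset{f\in H}{\rm argmin}\ c\|Pf\|^2+\langle D(y-\Lambda f),y-\Lambda f\rangle\Big).$$
The constraint in (2) makes the choice of minimizer irrelevant.

**Theorem 2.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $QXQ^*$. For every log-concave error vector with covariance $\Sigma$,*
$$\frac1C\sum_k\min\Big\{1,\frac km\Big\}\lambda_k\ \le\ \inf_\Delta{\rm ge}^{\rm se}_2(\Delta)^2\ \le\ {\rm ge}^{\rm or}_2(\Delta_{c,D})^2\ \le\ \sum_k\lambda_k=\gamma.$$
*In particular, $\Delta_{c,D}$ is optimal up to a factor $C\sqrt{1+m/r}$, where $r=\gamma/\lambda_1\ge1$.*

For example, take $P=0$, $\dim H=n$, and $Q=\Sigma^{-1/2}\Lambda$. Generalized least squares has mean squared error $n$. Theorem 2 says that no estimator goes below $n^2/(Cm)$, whatever the design and the log-concave distribution. This order is attained when $n$ divides $m$: observe each of $n$ parameters $m/n$ times with uniform errors and apply (1).

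Both theorems come from a comparison of linear and nonlinear regression. For a random pair $(t,x)$, let $\Gamma=\mathbb E\,{\rm Cov}(t\,|\,x)$. Let $\Gamma_{\rm lin}\succeq\Gamma$ be the covariance of the residual of the best affine predictor of $t$ from $x$.

**Theorem 3.** *If $(t,x)\in\mathbb R^n\times\mathbb R^d$ has a log-concave density $\rho$ and $N=n+d$, then*
$$\frac{(2\pi{\rm e})^{-n/2}}{\sqrt{\det\Gamma}}\ \le\ \int_{\mathbb R^d}\sup_{t\in\mathbb R^n}\rho(t,x)\,dx\ \le\ \frac{(CN/n)^{n/2}}{\sqrt{\det\Gamma_{\rm lin}}}.\tag{4}$$
*Moreover, the $k$th smallest eigenvalue of $\Gamma_{\rm lin}^{-1}\Gamma$ is at least $k/(C(d+k))$.*

We now place these results in context. Fast rates under independent uniform errors are classical, see [6] and, for several parameters, [7]. The two-point argument in Theorem 1 is standard [5]. The use of a dual solution as a prior covariance in Theorem 2 follows the Gaussian analysis of Juditsky and Nemirovski [8].

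The main contribution is the upper bound in (4), which limits nonlinear methods under arbitrary dependence between the errors. For $n=1$ and convex bodies, the usual estimate through surface area and inradius gives order $N$ instead of $\sqrt N$. We know of no earlier bound of the correct order.

Section 3 uses moment measures [9] and their diffusion operator [10, 11]. The test functions $A(A-1)u$ and the sum-of-squares computation there are not claimed as new. We recall them from a preprint on the logarithmic Brunn–Minkowski inequality [12], which concerns even measures. That source was not available for comparison, so a complete proof is given. The random exponential tilts of Section 4 are in the spirit of Klartag [13].

Besides standard facts on log-concavity [14] and Caffarelli's theorems on optimal transport, we use three published results.

- **Varentropy** [15]. If $\xi$ has a log-concave density $q$ on $\mathbb R^k$, then ${\rm Var}(\log q(\xi))\le k$.
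- **Slicing** [16], in its equivalent form for densities [14]. A log-concave density on $\mathbb R^n$ with covariance $\succeq{\rm Id}$ is bounded by $C^n$.
- **Bourgain–Milman** [17]. A symmetric convex body $G\subseteq\mathbb R^n$ and its polar satisfy ${\rm vol}(G){\rm vol}(G^\circ)\ge(Cn)^{-n}$.

Theorem 1 needs the last two only for $n=1$, where they are elementary.

## 3 Near-Affinity of Convex Summands via the Moment Map

The purpose of this section is to show that any convex summand of the potential of a log-concave measure is close to an affine function.

**Theorem 4.** *Let $U_1,U_2:\mathbb R^d\to(-\infty,\infty]$ be convex, with $0<\int\exp(-U_1-U_2)<\infty$. Let $\nu$ be the probability measure proportional to $\exp(-U_1-U_2)$. Then there is an affine function $\ell$ such that*
$$\int(U_1-\ell)^2\,d\nu\le d.$$

The constant is attained when $U_1$ is a norm and $U_2=0$.

*Proof.* Write $\mathbb E$ for integration against $\nu$ and $\|\cdot\|$ for the norm of $L_2(\nu)$. Let $\exp(-V)$ be the density of $\nu$. Assume at first that $U_1,U_2$ are smooth and that $\alpha\,{\rm Id}\preceq V''\preceq\beta\,{\rm Id}$ for some $\alpha,\beta>0$. After a translation, $\nu$ has mean zero. The first fact to justify is:

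(i) There is a smooth $\varphi$ with $\beta^{-1}{\rm Id}\preceq\varphi''\preceq\alpha^{-1}{\rm Id}$ such that $x=\nabla\varphi(z)$ pushes $\exp(-\varphi(z))dz$ forward to $\nu$.

Granting this, we regard $x$ and $z$ as two coordinate systems. Put $\tau=\varphi''(z)$, $D_i=\partial/\partial x_i$, and $\partial_i=\partial/\partial z_i=\tau_{ij}D_j$, with summation over repeated indices. The formal adjoints in $L_2(\nu)$ satisfy
$$D_i^*=-D_i+D_iV,\qquad\partial_i^*=-\partial_i+x_i,\qquad\partial_i^*g=D_j^*(\tau_{ij}g).$$
The operator $A=\partial_i^*D_i=D_i^*\partial_i=x_iD_i-\tau_{ij}D_iD_j$ is symmetric and elliptic. The other facts are:

(ii) If $u\in C_c^\infty$ and $\psi=A(A-1)u$, then $|\mathbb E[\psi U_1]|\le\sqrt d\,\|\psi\|$.

(iii) A function in $L_2(\nu)$ orthogonal to all such $\psi$ is affine.

(iv) The regularity assumptions can be removed.

Let $\ell$ be the orthogonal projection of $U_1$ onto the affine functions. By (iii), $U_1-\ell$ is a limit of functions $\psi$. Then (ii) gives $\|U_1-\ell\|^2\le\sqrt d\,\|U_1-\ell\|$, as required.

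**Justification of (i).** Let $\mathcal C$ consist of the $C^1$ functions with $\varphi(0)=0$ and $\nabla\varphi(0)=0$ that satisfy the Hessian bounds of (i) in the weak sense. This set is convex and compact in $C^1_{\rm loc}$.

For $\varphi\in\mathcal C$, let $\nabla\widetilde\varphi$ be the Brenier map from the normalized measure $\exp(-\varphi)$ to $\nu$. Caffarelli's contraction theorem [18] states that a Brenier map is $\sqrt{b_1/b_2}$-Lipschitz if the source potential has Hessian $\preceq b_1{\rm Id}$ and the target potential has Hessian $\succeq b_2{\rm Id}$. Applied to this map and its inverse, it shows that $\widetilde\varphi$ satisfies the Hessian bounds of (i).

If $z_0$ minimizes $\widetilde\varphi$, then $\widetilde\varphi(\cdot+z_0)-\widetilde\varphi(z_0)\in\mathcal C$. This self-map of $\mathcal C$ is continuous by stability of Brenier maps, so it has a fixed point $\varphi$ by the Schauder–Tychonoff theorem. Both $\nabla\varphi(z-z_0)$ and $\nabla\varphi(z)$ then have mean zero under $\exp(-\varphi)$. Since
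$$\langle\nabla\varphi(z)-\nabla\varphi(z-z_0),z_0\rangle\ge\|z_0\|_2^2/\beta,$$
we get $z_0=0$. After adding a constant to $\varphi$, we have $\det\varphi''=\exp(V(\nabla\varphi)-\varphi)$. The right-hand side is positive and locally Lipschitz, so $\varphi$ is smooth by [19] and Schauder estimates.

**Justification of (ii).** The commutators $[\partial_j,\partial_i^*]=\tau_{ij}$ and $[D_j,D_i^*]=V''_{ij}$ give, for compactly supported smooth fields $a,b$,
$$\mathbb E[(\partial_i^*a_i)(\partial_j^*b_j)]=\mathbb E[\partial_ja_i\,\partial_ib_j+\tau_{ij}a_ib_j],\tag{5}$$
$$\mathbb E[(D_i^*a_i)(D_j^*b_j)]=\mathbb E[D_ja_i\,D_ib_j+V''_{ij}a_ib_j].\tag{6}$$
Set $B=(D_iD_ju)$, $M=\tau B$, $S=\tau B\tau$, and $h=(A-1)u$. The first commutator also gives
$$w_k:=\partial_kh=\partial_i^*\partial_kD_iu=\partial_i^*M_{ki}=D_j^*S_{kj}.$$
Since $\psi=D_k^*w_k$, every smooth function $W$ of $x$ satisfies
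$$\mathbb E[\psi W]=\mathbb E\,{\rm tr}(SW'').\tag{7}$$

Let $Y_{kl}=D_lw_k$. By (6), $\|\psi\|^2\ge\mathbb E\,{\rm tr}(Y^2)$. The matrix $Y-M=\big((\partial_k\partial_lh)-S\big)\tau^{-1}$ is similar to a symmetric matrix, so ${\rm tr}((Y-M)^2)\ge0$. Therefore
$$\|\psi\|^2\ge2\,\mathbb E\,{\rm tr}(YM)-\mathbb E\,{\rm tr}(M^2).\tag{8}$$
Now $\mathbb E\,{\rm tr}(YM)=\mathbb E[w_k\,D_i^*M_{ik}]$ and $D_i^*M_{ik}=\partial_j^*B_{jk}$. We evaluate this expectation once with (5) and once with (6):
$$\mathbb E\,{\rm tr}(YM)=\mathbb E[\partial_jM_{ki}\,\partial_iB_{jk}]+\mathbb E\,{\rm tr}(M^2),$$
$$\mathbb E\,{\rm tr}(YM)=\mathbb E[D_iS_{kj}\,D_jM_{ik}]+\mathbb E\,{\rm tr}(V''S\tau^{-1}S).$$
Substituting their sum into (8) yields
$$\|\psi\|^2\ge\mathbb E\,{\rm tr}(V''S\tau^{-1}S)+\mathbb E\,\Theta,\qquad\Theta:=\partial_jM_{ki}\,\partial_iB_{jk}+D_iS_{kj}\,D_jM_{ik}.\tag{9}$$

We claim that $\Theta\ge0$ pointwise. This quantity is invariant under the linear changes $x\mapsto Lx$, $z\mapsto L^{-\top}z$. At a given point, we may thus assume that $\tau={\rm Id}$ and $B={\rm diag}(b_1,\ldots,b_d)$. The tensors $T=D_iD_jD_ku$ and $\Phi=\partial_i\partial_j\partial_k\varphi$ are fully symmetric. Omitting their indices, the product rule gives
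$$\Theta=\sum_{i,j,k}\Big[(T+b_i\Phi)T+\big(T+(b_j+b_k)\Phi\big)(T+b_k\Phi)\Big].$$
Averaging over the permutations of $(i,j,k)$ turns this into
$$\Theta=\sum_{i,j,k}\Big[2\Big(T+\frac{b_i+b_j+b_k}3\Phi\Big)^2+\frac{(b_i-b_j)^2+(b_j-b_k)^2+(b_k-b_i)^2}{18}\Phi^2\Big]\ge0.$$

Since $0\preceq U_1''\preceq V''$, the Cauchy–Schwarz inequality gives
$$|{\rm tr}(SU_1'')|^2\le{\rm tr}(\tau U_1'')\,{\rm tr}(U_1''S\tau^{-1}S)\le{\rm tr}(\tau V'')\,{\rm tr}(V''S\tau^{-1}S).$$
Two integrations by parts, allowed by the Hessian bounds, give
$$\mathbb E\,{\rm tr}(\tau V'')=\mathbb E[\partial_iD_iV]=\mathbb E[x_iD_iV]=d.$$
Fact (ii) now follows from (7), (9), and the Cauchy–Schwarz inequality in $L_2(\nu)$.

**Justification of (iii).** Let $g$ be such a function. It is smooth by elliptic regularity, and $g_1=Ag$ satisfies $Ag_1=g_1$. Write $|\nabla\zeta|^2=\tau_{ij}D_i\zeta D_j\zeta$. If $A\zeta=\theta\zeta$ and $\eta\in C_c^\infty$, integration by parts gives
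$$\|\nabla(\eta\zeta)\|^2=\theta\|\eta\zeta\|^2+\|\zeta\nabla\eta\|^2.\tag{10}$$
Let $\chi=\chi_0(x/R)$ for $R\ge1$, where $\chi_0$ is a smooth cutoff equal to one near the origin. With implied constants independent of $R$, we have $|\nabla\chi|\lesssim1/R$ and $|A\chi|\lesssim1$.

Taking $\eta=\chi^3$ in (10) shows that $\|\chi^3\nabla g_1\|\lesssim\|\chi^2g_1\|$. The product rule then gives $\|A(\chi^4g_1)\|\lesssim\|\chi^2g_1\|$. Hence
$$\|\chi^2g_1\|^2=\mathbb E[g\,A(\chi^4g_1)]\lesssim\|g\|\,\|\chi^2g_1\|.$$
It follows that $g_1$ and $|\nabla g_1|$ belong to $L_2(\nu)$.

Consequently, for $u=\chi g_1$, both $u$ and $Au$ tend to $g_1$ in $L_2(\nu)$ as $R\to\infty$. By (7) with $W=u$,
$$\mathbb E\,{\rm tr}((\tau u'')^2)=\|Au\|^2-\mathbb E[u\,Au]\longrightarrow0.$$
So $g_1$ is affine. Finally, $A(g-g_1)=0$, and (10) with $\eta=\chi$ shows that $g-g_1$ is constant.

**Justification of (iv).** After a change on a null set, $U_1$ and $U_2$ are lower semicontinuous. The envelopes $\min_{x'}[U_i(x')+k\|x-x'\|_2^2]$ increase to $U_i$ and have Hessians between $0$ and $2k\,{\rm Id}$.

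Fix a point $x_0$ where $U_1+U_2$ is finite. On a large sphere around $x_0$, this sum exceeds $(U_1+U_2)(x_0)+1$. By compactness, so does the sum of the envelopes for some $k=k_0$. By convexity, that sum grows at least linearly. This provides an integrable majorant of the unnormalized densities for all $k\ge k_0$.

Convolve the envelopes with an even smooth probability density supported in the ball of radius $1/k$, and add $\|x\|_2^2/k$. Both operations increase the functions and preserve their pointwise limits. The resulting $U_{i,k}$ meet the regularity assumptions. Their normalized densities converge pointwise to that of $\nu$, by dominated convergence.

The corresponding affine functions $\ell_k$ have bounded coefficients, because the convergence is uniform on a small ball inside the support of $\nu$. A convergent subsequence and Fatou's lemma finish the proof. ∎

## 4 Overestimate of Projections: Proof of Theorem 3

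Let $\rho$ be as in Theorem 3. Denote the middle term of (4) by $a$, and define the overlap
$${\rm ov}(v)=\iint\min\{\rho(t,x),\rho(t-v,x)\}\,dt\,dx,\qquad v\in\mathbb R^n.$$
We first relate these two quantities by a classical argument of Berwald type.

**Lemma 5.** *One has $\int{\rm ov}(v)\,dv\le4^n/a$. If $n=1$, then $1-a|v|\le{\rm ov}(v)\le\exp(-a|v|)$.*

*Proof.* Let $\Omega$ be the convex set of pairs $(x,r)$ for which $\{t:\rho(t,x)>\exp(-r)\}$ is nonempty, and let $\delta(x,r)^n$ be the volume of that set. The function $\delta$ is concave on $\Omega$ by the Brunn–Minkowski inequality. The measure $\mu=a^{-1}\exp(-r)\,dx\,dr$ on $\Omega$ is a log-concave probability measure. By Fubini's theorem,
$$1=a\int\delta^nd\mu,\qquad\int{\rm ov}(v)\,dv=a\int\delta^{2n}d\mu.$$
The tail $\vartheta(\sigma)=\mu(\delta\ge\sigma)$ is log-concave and $\vartheta(0)=1$, so $\vartheta(\sigma+\sigma')\le\vartheta(\sigma)\vartheta(\sigma')$. Since
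$$\frac1{k!}\int\delta^kd\mu=\int_{\mathbb R_+^k}\vartheta(\sigma_1+\cdots+\sigma_k)\,d\sigma,$$
we get $\int\delta^{2n}d\mu\le\binom{2n}n(\int\delta^nd\mu)^2$. This proves the first assertion.

For $n=1$, we have ${\rm ov}(v)=a\int(\delta-|v|)_+d\mu\ge1-a|v|$. This function is log-concave by Prékopa's theorem. It equals one at zero and has right derivative $-a$ there, which gives the upper bound. ∎

We turn to Theorem 3. By the Gaussian maximum entropy property, a density on $\mathbb R^n$ with covariance $\Gamma_0$ has supremum at least $(2\pi{\rm e})^{-n/2}(\det\Gamma_0)^{-1/2}$. Apply this conditionally on $x$ and use the convexity of $\det^{-1/2}$. This proves the lower bound in (4).

For the upper bound, a linear change of $t$ reduces to $\Gamma_{\rm lin}={\rm Id}$. For every affine map $\ell:\mathbb R^d\to\mathbb R^n$, the vector $t-\ell(x)$ is then log-concave with covariance $\succeq{\rm Id}$. The slicing theorem gives
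$$\int\rho(z+\ell(x),x)\,dx\le C^n\qquad\text{for all }z\in\mathbb R^n.\tag{11}$$
This settles the case $d=0$, so we assume $d\ge1$.

Introduce the Hellinger affinity and one of its level sets,
$$g(v)=\iint\sqrt{\rho(t,x)\rho(t-v,x)}\,dt\,dx,\qquad G=\{v:g(v)\ge\exp(-n)\}.$$
The function $g$ is even, continuous, and log-concave. It vanishes at infinity and satisfies $g\le g(0)=1$. So $G$ is a symmetric convex body. The Cauchy–Schwarz inequality gives $g^2\le2\,{\rm ov}$. Put $\mathcal B=(n/4)G^\circ$. Lemma 5 and the Bourgain–Milman inequality yield
$$a\le C^n/{\rm vol}(G)\le C^n\,{\rm vol}(\mathcal B).\tag{12}$$
It remains to bound ${\rm vol}(\mathcal B)$.

To this end, draw $s$ uniformly from $\mathcal B$. Given $s$, draw $(t,t',x)$ from the log-concave density proportional to
$$\sqrt{\rho(t,x)\rho(t',x)}\ \exp\langle s,t-t'\rangle,\tag{13}$$
and put $v=t-t'$. Integrability is checked in (i) below. Until (4) is proved, all expectations refer to this experiment.

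Given $s$, the vector $v$ has a density $g_s$ proportional to $g(v)\exp\langle s,v\rangle$. Given $(s,v)$, the pair $(t,x)$ has density
$$\sqrt{\rho(t,x)\rho(t-v,x)}\,/\,g(v).\tag{14}$$
In particular, *$s$ and $(t,x)$ are conditionally independent given $v$.* With $K_v={\rm Cov}(s\,|\,v)\succ0$, we establish three facts:

(i) $\mathbb E\log g(v)\ge-12n$ and $\frac12\mathbb E\log\det K_v\ge\log{\rm vol}(\mathcal B)-Cn$.

(ii) There are affine functions $\ell_s:\mathbb R^d\to\mathbb R$ such that $R=\langle s,t\rangle+\frac12\log\rho(t,x)-\ell_s(x)$ satisfies $\mathbb E R^2\le9N$.

(iii) There are affine maps $\ell^v:\mathbb R^d\to\mathbb R^n$ such that $z=K_v^{1/2}(t-\ell^v(x))$ satisfies $\mathbb E\|z\|_2^2\le9N$.

These facts suffice. By (14), (11), and the Cauchy–Schwarz inequality, the conditional density of $z$ given $v$ is at most $C^n/(g(v)\sqrt{\det K_v})$. Thus (i) bounds the conditional differential entropy ${\rm h}(z\,|\,v)$ from below. Fact (iii) bounds it from above, so
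$$\log{\rm vol}(\mathcal B)-Cn\le{\rm h}(z\,|\,v)\le\frac n2\log\Big(2\pi{\rm e}\,\frac{9N}n\Big).$$
Together with (12), this gives $a\le(CN/n)^{n/2}$.

**Justification of (i).** Let $\|\cdot\|_G$ be the norm with unit ball $G$. Log-concavity gives $g(v)\le\exp(n-n\|v\|_G)$. Moreover,
$$\int\exp(-n\|v\|_G/2)\,dv=n!\,(2/n)^n{\rm vol}(G)\le2^n{\rm vol}(G),\qquad\int g\ge\exp(-n){\rm vol}(G).$$
With $g_0=g/\int g$, it follows that
$$L(s):=\log\int\exp\langle s,v\rangle\,g_0(v)\,dv\le3n\quad\text{for }s\in2\mathcal B,\qquad\log\frac{\int\sqrt g}{\int g}\le3n.$$
Evenness gives $L\ge0$. By Jensen's inequality, the relative entropy satisfies
$${\rm KL}(g_s\|g_0)\le L(2s)-2L(s)\le3n\qquad\text{for }s\in\mathcal B.$$
Now apply the entropy inequality $\int\phi\,g_s\le{\rm KL}(g_s\|g_0)+\log\int\exp(\phi)g_0$ with $\phi=-\frac12\log g$. This proves the first assertion.

The mutual information of $s$ and $v$ is at most $\mathbb E\,{\rm KL}(g_s\|g_0)\le3n$. The second assertion then follows from
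$$\log{\rm vol}(\mathcal B)-3n\le{\rm h}(s\,|\,v)\le\tfrac n2\log(2\pi{\rm e})+\tfrac12\mathbb E\log\det K_v.$$

**Justification of (ii).** Fix $s$. The functions
$$U_\pm(x)=-\log\int\sqrt{\rho(t,x)}\,\exp(\pm\langle s,t\rangle)\,dt$$
are convex by the Prékopa–Leindler inequality, and they equal $+\infty$ on the same set. Neither takes the value $-\infty$. Otherwise, it would do so throughout the interior of its domain, contradicting the integrability of (13).

Let $q(t,x)$ and $q(x)$ be the marginal densities of (13), both of which are log-concave. The latter is proportional to $\exp(-U_+-U_-)$, and
$$\langle s,t\rangle+\tfrac12\log\rho(t,x)=\log q(t,x)-\log q(x)-U_+(x).$$
By the varentropy inequality, the first two terms on the right are within $\sqrt N$ and $\sqrt d$ of constants in $L_2(q)$. By Theorem 4, the last term is within $\sqrt d$ of an affine function of $x$.

Let $\ell_s$ be the $L_2(q)$-projection of the left-hand side onto the affine functions of $x$. It depends measurably on $s$, and $\mathbb E[R^2\,|\,s]\le9N$.

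**Justification of (iii).** Fix $v$ outside a null set. By (ii) and conditional independence, $s\mapsto\ell_s(x)$ is square integrable given $v$ for all $x$ in a set of positive measure. So the coefficients of $\ell_s$ are square integrable given $v$. We may therefore define, for each fixed $x$,
$$\ell^v(x)=K_v^{-1}\,{\rm Cov}(s,\ell_s(x)\,|\,v).$$
This is an affine map of $x$.

The term $\frac12\log\rho(t,x)$ does not involve $s$. Conditional independence thus gives
$${\rm Cov}(s,R\,|\,v,t,x)=K_v(t-\ell^v(x)).$$
Bessel's inequality, applied to the centered coordinates of $K_v^{-1/2}s$, shows that $\|z\|_2^2\le\mathbb E[R^2\,|\,v,t,x]$. Taking expectations proves (iii), and hence (4).

Finally, we prove the eigenvalue bound, returning to the original law of $(t,x)$ with $\Gamma_{\rm lin}={\rm Id}$. Keep only the components of $t$ along eigenvectors for the $k$ smallest eigenvalues $\mu_1\le\cdots\le\mu_k$ of $\Gamma$. Together with $x$, they form a log-concave vector in $\mathbb R^{k+d}$. For this vector, (4) gives
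$$\mu_k\ge(\mu_1\cdots\mu_k)^{1/k}\ge\frac{k}{C(d+k)}.$$
The proof of Theorem 3 is complete. ∎

## 5 The Price of Linearity: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For a unit vector $v$, write $e=tv+x$ with $x\in v^\perp$. The Schur complement formula gives $\Gamma_{\rm lin}=\|\Sigma^{-1/2}v\|_2^{-2}$. Theorem 3 with $n=1$, together with $\Gamma\le\Gamma_{\rm lin}$, yields
$$1/5<(2\pi{\rm e})^{-1/2}\le\kappa\le C\sqrt m,\qquad\kappa:=\kappa(e).$$
For $e$ uniform on $[-1,1]^m$, we have $|v|_\rho=\|v\|_1/2$ and $\Sigma={\rm Id}/3$, so $\kappa=\sqrt{m/12}$. In general, Lemma 5 reads
$$1-|v|_\rho\le\int\min\{\rho(y),\rho(y-v)\}\,dy\le\exp(-|v|_\rho),\qquad v\in\mathbb R^m.\tag{15}$$

**Upper bound on the price.** Put $\mathcal K_0=(\mathcal K-\mathcal K)/2$ and
$$\omega=\sup\{Q(h):h\in\mathcal K_0,\ \|\Sigma^{-1/2}\Lambda h\|_2\le1\}.$$
Take an admissible $h$ and let $\theta=1/(5\kappa)<1$. By convexity, $\mathcal K$ contains two points $f_\pm=f_0\pm\theta h$. By (15), the densities of $\Lambda f_\pm+e$ have overlap at least $3/5$. For any $\Delta$, the two expected errors therefore add up to at least $(3/5)\,2\theta\,|Q(h)|$. Hence
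$$\omega\le9\kappa\,\inf_\Delta{\rm ge}^{\rm se}_1(\Delta).\tag{16}$$

We may thus assume that $\omega<\infty$. On the span of $\mathcal K_0$, we have $|Q(h)|\le\omega\max\{|h|_{\mathcal K_0},\|\Sigma^{-1/2}\Lambda h\|_2\}$, where $|\cdot|_{\mathcal K_0}$ is the gauge of $\mathcal K_0$. Extending $(h,\Lambda h)\mapsto Q(h)$ by the Hahn–Banach theorem gives $w\in\mathbb R^m$ with
$$\sup_{h\in\mathcal K_0}|Q(h)-\langle w,\Lambda h\rangle|+\|\Sigma^{1/2}w\|_2\le\omega.$$
Let $b$ be the midpoint of the range of $Q-\langle w,\Lambda\cdot\rangle$ on $\mathcal K$. It is zero if $\mathcal K$ is symmetric. Borell's lemma gives $(\mathbb E|\langle w,e\rangle|^p)^{1/p}\le Cp\|\Sigma^{1/2}w\|_2$. So the map $y\mapsto\langle w,y\rangle+b$ has ${\rm ge}^{\rm or}_p\le Cp\,\omega$. With (16), this proves the upper bound for both notions of error.

**Lower bound on the price.** Fix $v$ with $\|\Sigma^{-1/2}v\|_2=1$. Take $\mathcal K=[-1,1]$, $\Lambda f=fv$, and $Q(f)=f$. Consider an affine map $\langle w,\cdot\rangle+b$ and put $\theta=\langle w,v\rangle$. Its worst-case bias is at least $|1-\theta|$.

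If $\theta\ne0$, the log-concave variable $\langle w,e\rangle$ has standard deviation at least $|\theta|$, hence density at most $1/|\theta|$. Its mean distance to any constant is then at least $|\theta|/4$. So every affine map has
$${\rm ge}^{\rm se}_1\ge\max\{|1-\theta|,|\theta|/4\}\ge1/5.$$

Now let $\Delta(y)$ be the midpoint of the interval of maximizers of $f\in\mathbb R\mapsto\rho(y-fv)$, and zero if this function vanishes identically. Almost surely, $\Delta(fv+e)-f=\Delta(e)$ for all $f$.

For a unimodal function on a line, the mass at distance more than $\sigma$ from a mode is at most its overlap with its translate by $\sigma$. Integrating over the lines parallel to $v$ and using (15) gives
$$\mathbb P(|\Delta(e)|>\sigma)\le\exp(-\sigma|v|_\rho).$$
Thus ${\rm ge}^{\rm or}_p(\Delta)\le p/|v|_\rho$. Taking the supremum over $v$ completes the proof. ∎

*Proof of Theorem 2.* Let $f\in\mathcal K$, let $\widehat f$ minimize the regularization objective, and put $h=f-\widehat f$. The objective at $f$ exceeds its nonnegative minimum by $c\|Ph\|^2+\langle D\Lambda h,\Lambda h\rangle$. By the constraint in (2),
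$$\|Qh\|^2\le c\|Ph\|^2+\langle D\Lambda h,\Lambda h\rangle\le c\varepsilon^2+\langle De,e\rangle.$$
Taking the supremum over $f$ and then the expectation gives ${\rm ge}^{\rm or}_2(\Delta_{c,D})^2\le\gamma$.

For the lower bound, put $J=X^{1/2}$. Independently of $e$, let $\xi\in H$ be a centered Gaussian vector with covariance ${\rm Id}/4$, conditioned on the event $J\xi\in\mathcal K$. This event has probability at least $3/4$, by (3) and Markov's inequality. So $\xi$ is log-concave, and its marginals in unit directions have densities at most $8/(3\sqrt{2\pi})$. A density bounded by $b$ has variance at least $1/(12b^2)$, whence ${\rm Cov}(\xi)\succeq{\rm Id}/14$.

The pair $(\xi,y)$ with $y=\Lambda J\xi+e$ is log-concave. By (3), it satisfies
$$\Gamma_{\rm lin}^{-1}={\rm Cov}(\xi)^{-1}+J\Lambda^*\Sigma^{-1}\Lambda J\preceq15\,{\rm Id}.$$
By Theorem 3, the increasingly ordered eigenvalues $\mu_k$ of $\Gamma=\mathbb E\,{\rm Cov}(\xi\,|\,y)$ satisfy $\mu_k\ge k/(C(m+k))$. The matrices $JQ^*QJ$ and $QXQ^*$ have the same nonzero eigenvalues. For every $\Delta$, the rearrangement inequality for traces therefore gives
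$${\rm ge}^{\rm se}_2(\Delta)^2\ge\mathbb E\|QJ\xi-\Delta(y)\|^2\ge{\rm tr}(JQ^*QJ\,\Gamma)\ge\sum_k\lambda_k\mu_k.$$
This is the announced lower bound. The last assertion follows because the indices $k\ge r/2$ carry at least half of $\sum_k\lambda_k$. ∎

## 6 Some Open Questions

1. *Is ${\rm tr}(\Gamma_{\rm lin}\Gamma^{-1})\le CN$ in Theorem 3?* Summing the eigenvalue bounds gives this with an extra factor $\log(n+1)$. Removing that factor would strengthen Theorem 2 when the $\lambda_k$ spread over many scales.

2. *Is there a tractable nonlinear map that is near-optimal up to an absolute constant?* For the one-dimensional model of Section 5, maximum likelihood achieves this. For general convex models, we do not know whether Chebyshev centers relative to well-chosen uncertainty sets suffice.

3. *Which distributions maximize $\kappa(e)$?* Our argument gives the right order in $m$ but does not identify the best constant.

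## 7 Some Other Consequences

- **Projections of convex bodies.** Let a convex body in $\mathbb R^N$ be isotropic, that is, have volume one and covariance $L^2\,{\rm Id}$. Then $L\ge(2\pi{\rm e})^{-1/2}$. By Theorem 3, each of its orthogonal projections of codimension $n$ has volume at most $(CN/n)^{n/2}$. In particular, its hyperplane projections have volume $O(\sqrt N)$. This is sharp up to the value of $C$: when $n$ divides $N$, projecting the unit cube along the diagonals of $n$ equal coordinate blocks gives volume $(N/n)^{n/2}$.

- **Independent errors.** Let the $e_i$ be independent with a fixed log-concave density $\rho_1$ of variance $\sigma^2$. Then the price of linearity stays bounded as $m\to\infty$ if and only if $\sqrt{\rho_1}\in H^1(\mathbb R)$, that is, if and only if the Fisher information $I$ is finite.

  Indeed, if $I<\infty$, then $|v|_\rho=\frac12\mathbb E|\partial_v\log\rho(e)|\le\frac12\sqrt I\,\|v\|_2$, so $\kappa(e)\le\sigma\sqrt I/2$. Conversely, suppose that $\kappa(e)\le\kappa_0$ for all $m$. Apply (15) to $v=(h,\ldots,h)$ with $h=\sigma/(2\kappa_0\sqrt m)$. The Hellinger affinity dominates the overlap and is multiplicative over coordinates. Therefore
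$$\big\|\sqrt{\rho_1(\cdot-h)}-\sqrt{\rho_1}\big\|_{L_2}^2\le\frac{2\log2}m=O(h^2).$$
These bounded difference quotients give $\sqrt{\rho_1}\in H^1(\mathbb R)$. Thus the conclusion of [4] holds for Gaussian, Laplace, and logistic errors, and fails for uniform and centered exponential errors.

## References

1. Melkman, A. A., Micchelli, C. A.: Optimal estimation of linear operators in Hilbert spaces from inaccurate data. SIAM J. Numer. Anal. **16**, 87–105 (1979)
2. Foucart, S., Liao, C., Veldt, N.: On the optimal recovery of graph signals. In: SampTA (2023)
3. Foucart, S., Liao, C.: S-procedure relaxation: a case of exactness involving Chebyshev centers. arXiv:2310.09677 (2023)
4. Foucart, S., Paouris, G.: Near-optimal estimation of linear functionals with log-concave observation errors. Inf. Inference **12** (2023). Numbering as in arXiv:2301.07228
5. Donoho, D. L.: Statistical estimation and optimal recovery. Ann. Statist. **22**, 238–270 (1994)
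6. Ibragimov, I. A., Has'minskii, R. Z.: Statistical Estimation: Asymptotic Theory. Springer (1981)
7. Powell, A. M., Whitehouse, J. T.: Error bounds for consistent reconstruction: random polytopes and coverage processes. Found. Comput. Math. **16**, 395–423 (2016)
8. Juditsky, A., Nemirovski, A.: Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. **46**, 1603–1629 (2018)
9. Cordero-Erausquin, D., Klartag, B.: Moment measures. J. Funct. Anal. **268**, 3834–3866 (2015)
10. Klartag, B.: Logarithmically-concave moment measures I. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116 (2014)
11. Fathi, M.: Stein kernels and moment maps. Ann. Probab. **47**, 2172–2185 (2019)
12. OpenAI: Preprint on the logarithmic Brunn–Minkowski conjecture (2026). Cited from memory, for attribution only
13. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
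14. Brazitikos, S., Giannopoulos, A., Valettas, P., Vritsiou, B.-H.: Geometry of Isotropic Convex Bodies. American Mathematical Society (2014)
15. Fradelizi, M., Madiman, M., Wang, L.: Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII, 45–60 (2016)
16. Klartag, B., Lehec, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. **35** (2025)
17. Bourgain, J., Milman, V. D.: New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Invent. Math. **88**, 319–340 (1987)
18. Caffarelli, L. A.: Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. **214**, 547–563 (2000)
19. Caffarelli, L. A.: Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. Ann. of Math. **131**, 135–150 (1990)
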